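# Negative prompts and composed diffusion scores converge to Lasso extrapolations of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are steered by adding and subtracting scores. For classifier-free guidance, the samples are known to end on the support of the target class. We determine where they end for an arbitrary signed combination of exact scores, which includes negative prompts, concept erasure and conjunctions of prompts. For compact subanalytic supports with a polynomial lower mass bound, we prove that the sampler converges, in any dimension and at any fixed weights. If the sampler injects noise, its output is built by choosing one point from each positively weighted support and extrapolating away from the negatively weighted ones. The extrapolation solves a Lasso with squared-distance weights. This second result holds for all compactly supported distributions whenever the sampler converges, and it is false for the deterministic sampler. A converse identifies the exact set of outputs for generic finite training sets.

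**Keywords:** Diffusion models, Negative prompts, Score composition, Lasso.

## 1. Introduction

Much of the control that users have over diffusion models comes from linear operations on scores. Classifier-free guidance subtracts an unconditional score from a conditional one (Ho and Salimans, 2022). A negative prompt subtracts the score of an unwanted concept instead. Other choices of weights give conjunctions of prompts (Liu et al., 2022), concept erasure (Gandikota et al., 2023) and guidance by a weaker model (Karras et al., 2024).

The usual motivation is that a sum of scores is the score of a product of densities. Taking products does not commute with adding noise, however, so the sampler does not in general draw from that product (Du et al., 2023; Bradley and Nakkiran, 2024). Chidambaram et al. (2024) asked what guidance actually samples, and answered for one-dimensional mixtures of two classes.

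In higher dimension, a first step is to locate the output. For classifier-free guidance with the DDPM sampler, Azangulov et al. (2025) prove that it lies in the support of the class, provided that the data are bounded and the class has positive probability. Cao et al. (2026) obtain support guarantees that cover the deterministic sampler, under geometric assumptions on the classes. These results use the fact that the subtracted distribution contains the target as a component.

A negative prompt has no such relation to the target. The two denoisers can disagree all the way to zero noise, and the difference of the scores then blows up. It is not even clear that the trajectory has a limit. This leads to the question:

> *Where does a diffusion sampler end when it follows an arbitrary signed combination of scores?*

### 1.1 Main contribution and organisation

Section 2 defines the sampler and Section 3 states the results. For one prompt and one negative prompt they read as follows.

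**Theorem (informal).** *Let the two prompts have supports $S_+$ and $S_-$, and let $w>0$ be the guidance weight. With any positive amount of injected noise, the sampler converges almost surely to $X=c+w(c-\bar z)$. Here $c$ is a point of $S_+$ nearest to $X$, and $\bar z$ is the mean of a probability measure $\lambda$ on $S_-$ that minimises*
$$w\Big|c-\int z\,d\lambda\Big|^2+\int|z-c|^2\,d\lambda .$$
*For a generic finite $S_+$, every point of this form occurs with positive probability.*

Section 4 outlines the arguments and Section 5 works out examples. The proofs are in the appendix.

### 1.2 Additional related work

The closest work is the preprint arXiv:2612.47173, which fixes a finite training set and asks where the exact deterministic flow ends under guidance and composition. We claim no novelty for the observation that composed scores can leave the training set. Our results concern stochastic samplers and continuous data, and the selection rule that we prove fails for the deterministic flow. Wu et al. (2024) analyse guidance for Gaussian mixtures, and Koulischer et al. (2024) examine negative prompts on one-dimensional mixtures. Bradley et al. (2025) give factorisation conditions under which composition is exact. Skreta et al. (2025) correct the sampler by reweighting.

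For a single distribution, Permenter and Yuan (2024) interpret sampling as descent on the squared distance to the data. Wan et al. (2025) prove convergence of the unguided flow for supports of positive reach, under a mass bound like ours.

Our Lasso is the penalised synthetic control problem of Abadie and L'Hour (2021), who relate it to Delaunay triangulations. Pillaud-Vivien, Reygner and Flammarion (2022) study a diffusion driven by a finite sum of exponentials by splitting it into a linear ray and a residual, and identify the ray through a Lasso with squared-norm weights. Appendix C uses this decomposition. Their potential is convex, whereas ours is a difference of convex functions and the ray is random.

The convergence proof combines time reversal (Lyons and Zheng, 1988; Crooks, 1999) with the Łojasiewicz method (Kurdyka, 1998; Bolte et al., 2007). The use of limiting occupation measures is standard in stochastic persistence (Benaïm, 2018).

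### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\operatorname{conv}$ for the convex hull. Sums of sets are Minkowski sums, and an empty sum is $\{0\}$. For a probability measure $\pi$ on $\mathbb R^d$, $m(\pi)$ is its mean and $V(\pi)$ is the trace of its covariance. The positive constants $C$ and $\kappa$ may change from line to line and never depend on time.

## 2. Setup and preliminaries

### 2.1 Prompts and weights

Let $\nu_1,\dots,\nu_n$ be probability measures on $\mathbb R^d$ with compact supports $S_1,\dots,S_n$. Set $d_i(x)=\operatorname{dist}(x,S_i)$, and let $\Pi_i(x)$ be the set of points of $S_i$ nearest to $x$.

Fix nonzero real weights $\alpha_i$ with $\sum_i\alpha_i=1$. Let $I_+$ and $I_-$ index the positive and negative weights. Put $w_j=-\alpha_j$ for $j\in I_-$ and $w=\sum_{j\in I_-}w_j$. A single negative prompt corresponds to two measures $\nu_+,\nu_-$ with weights $1+w$ and $-w$.

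The following assumptions will guarantee that an output exists.

**Assumption 1 (Tame supports).** Each $S_i$ is subanalytic.

**Assumption 2 (Lower mass bound).** There are $\kappa,p>0$ such that $\nu_i(B(z,\rho))\ge\kappa\rho^p$ for all $i$, all $z\in S_i$ and all $\rho\le1$.

Both hold for empirical measures. They also hold for the image of the uniform law on a cube under a ReLU network or an analytic map, and for finite mixtures of such measures. The supports may intersect, have corners and differ in dimension.

### 2.2 The sampler

We index the noise level $\sigma$ by $t=\sigma^{-2}$, so that sampling ends at $t=\infty$. Define
$$Z_i(t,x)=\int e^{-t|x-z|^2/2}\,\nu_i(dz),\qquad \pi_i^{t,x}(dz)=\frac{e^{-t|x-z|^2/2}\,\nu_i(dz)}{Z_i(t,x)} .$$
The score of $\nu_i*\mathcal N(0,t^{-1}I)$ is $t(m(\pi_i^{t,x})-x)$. The combined score is therefore $t\,b(t,x)$, where
$$b(t,x)=\sum_i\alpha_i\,m(\pi_i^{t,x})-x .$$
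For $a>0$ and $\eta\ge0$, we study
$$dx_t=\frac at\,b(t,x_t)\,dt+\frac\eta t\,dB_t,\qquad t\ge t_0>0. \tag{1}$$
The initial point has any law and is independent of the Brownian motion $B$. The drift is Lipschitz in $x$, locally uniformly in $t$, so (1) has a unique global solution.

The choice $a=(1+\eta^2)/2$ gives the standard family of reverse-time samplers (Karras et al., 2022), with DDIM at $\eta=0$ and DDPM at $\eta=1$. Leaving $a$ free also covers weights whose sum is positive but different from one.

### 2.3 A signed distance energy

The combined score is the gradient of $U=\sum_i\alpha_i\log Z_i$. For large $t$ we have $U\approx-t\Phi/2$, where
$$\Phi(x)=\sum_i\alpha_i\,d_i(x)^2 .$$
The natural substitute for the gradient of the nonsmooth function $\Phi/2$ is
$$\mathcal D(x)=x-\sum_i\alpha_i\operatorname{conv}\Pi_i(x).$$
We call $x$ *critical* if $0\in\mathcal D(x)$.

Criticality allows averaging over several nearest points in every support. We will show that, under noise, averaging is needed only in the negatively weighted supports.

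## 3. Main results

### 3.1 The extrapolation problem

An *anchor* is a tuple $c=(c_i)_{i\in I_+}$ with $c_i\in S_i$. Its barycentre is $\bar c=(1+w)^{-1}\sum_{i\in I_+}\alpha_ic_i$. Consider the following problem over probability measures $\lambda_j$ on $S_j$, for $j\in I_-$:
$$\min_{\lambda}\ \Big|\sum_{j\in I_-}w_j\int(z-\bar c)\,d\lambda_j\Big|^2+\sum_{j\in I_-}w_j\int|z-\bar c|^2\,d\lambda_j . \tag{L$_c$}$$
For finite supports, this is a least-squares problem on a product of simplices with a weighted $\ell_1$ penalty. Define also
$$\varphi_c(x)=\sum_{i\in I_+}\alpha_i|x-c_i|^2-\sum_{j\in I_-}w_j\,d_j(x)^2 .$$

**Proposition 1.** *All solutions $\lambda$ of* (L$_c$) *give the same point*
$$T(c)=\bar c-\sum_{j\in I_-}w_j\int(z-\bar c)\,d\lambda_j ,$$
*and each $\lambda_j$ is carried by $\Pi_j(T(c))$. This point is the unique solution of*
$$x\in\sum_{i\in I_+}\alpha_ic_i-\sum_{j\in I_-}w_j\operatorname{conv}\Pi_j(x). \tag{2}$$
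*Moreover, $\varphi_c(y)\ge\varphi_c(T(c))+|y-T(c)|^2$ for all $y$.*

We call $x$ *anchored* if $x=T(c)$ for an anchor with $c_i\in\Pi_i(x)$ for every $i\in I_+$. By (2), anchored points are critical.

Every local minimiser $x$ of $\Phi$ is anchored. Indeed, for any choice of $c_i\in\Pi_i(x)$ we have $\varphi_c\ge\Phi$, with equality at $x$. The function $\varphi_c$ is convex, being a supremum of convex quadratics, so $x$ minimises it.

### 3.2 Convergence and selection

**Theorem 1 (The output exists).** *Under Assumptions 1 and 2, $x_t$ converges almost surely to a critical point $X$. If $\eta=0$, this holds for every initial point.*

**Theorem 2 (Noise selects Lasso extrapolations).** *Let $\eta>0$, and let the $\nu_i$ be arbitrary compactly supported probability measures. Almost surely on the event that $x_t$ converges, its limit is anchored.*

Theorem 2 needs neither of the two assumptions and no general position hypothesis. The condition $\eta>0$ cannot be removed, as Example 5 shows.

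**Theorem 3 (Attainable outputs).** *Let $\eta>0$ and let Assumptions 1 and 2 hold. Then $\mathbb P(X=x^*)>0$ for every strict local minimiser $x^*$ of $\Phi$.*

The anchored points and the local minimisers depend only on the supports and the weights $\alpha_i$. For finite training sets the two descriptions generically coincide.

**Corollary 1 (Exact set of outputs).** *Under the hypotheses of Theorem 3, suppose that $S_i$ is finite for each $i\in I_+$. Fix the weights and the negatively weighted supports. For Lebesgue-almost every placement of the points of these finite sets, the support of the law of $X$ is exactly the set of anchored points.*

The next consequence quantifies both the distortion caused by a negative prompt and the distance that it gains from the unwanted concept.

**Corollary 2 (One negative prompt).** *Under the hypotheses of Theorem 2, take two measures with weights $1+w$ and $-w$. Almost surely on the event of convergence, there is $c\in S_+$ such that $X=T(c)$ and*
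$$w\operatorname{dist}(c,\operatorname{conv}S_-)\le d_+(X)\le w\,d_-(c),\qquad d_-(X)^2\ge d_-(c)^2+\Big(1+\frac2w\Big)d_+(X)^2 .$$
*All three inequalities are equalities when $S_-$ is convex.*

If $S_+\subset S_-$, the output lies in $S_+$. Thus, once the sampler converges, support recovery requires only an inclusion of supports, with no relation between the two measures. If $S_+$ does not meet $\operatorname{conv}S_-$, the output never lies in $S_+$.

## 4. Description of the dynamics and proof sketch

### 4.1 Descent from time reversal

Near a tie between nearest points, the drift changes by a constant over a distance $1/t$. A trajectory can cross such a tie indefinitely. Itô's formula then contains a second-order term as large as the squared drift, and gives no direct descent inequality.

We instead compare the law of a piece of trajectory with that of its time reversal. On the window $[k^2,(k+1)^2]$, the log-likelihood ratio is proportional to $k^2$ times the decrease of $\Phi$, up to $O(\log k)$. A displacement that is typical in one direction of time is very unlikely in the other, so it must come with a decrease of $\Phi$. Writing $y_k=x_{k^2}$, we obtain
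$$\Phi(y_{k+1})\le\Phi(y_k)-\kappa k\,|y_{k+1}-y_k|^2+C\,\frac{\log k}{k^2}$$
for all large $k$. A Łojasiewicz inequality then shows that the sequence $(y_k)$ has finite length.

### 4.2 The residual diffusion

Suppose that $x_t\to X$. The noise in $x_t$ vanishes, but the noise in $tx_t$ has constant intensity. After a ray is subtracted, the late increments of $tx_t$ are close to those of an autonomous diffusion with potential
$$f(r)=\sum_i\alpha_i\log\int e^{\langle r,z\rangle}\,d\pi_i-\langle X,r\rangle ,$$
where each $\pi_i$ is carried by $\Pi_i(X)$.

The posteriors need not converge, so we pass to a limit of their occupation measures. This limit is stationary, and recurrence forces $f$ to be bounded above. Letting $r$ go to infinity turns each logarithm into a support function. The resulting inequality between support functions gives (2), which is the optimality condition of the Lasso.

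## 5. Examples

In Examples 1 to 4, $\eta>0$ and both assumptions hold.

**Example 1 (Soft thresholding).** Let $d=1$, $S_+=\{c\}$ and $S_-=\{-1,1\}$. Solving (2) gives
$$X=\operatorname{sign}(c)\,\max\{(1+w)|c|-w,\,0\}.$$
Every $c$ with $|c|\le w/(1+w)$ is sent to the origin. Extrapolating from the single nearest negative example would therefore give the wrong answer on an open set of data.

**Example 2 (Collapse at every weight).** Let $S_+$ be the closed ball of radius $\rho$ around the origin. Let $S_-$ be convex and disjoint from it, and let $z_0$ be its point nearest to the origin.

An anchored point satisfies $X-c=w(c-z)\ne0$, where $z$ is the projection of $c$ on $S_-$. Hence $c$ is on the sphere and $c-z$ is a positive multiple of $c$. Since $|z|>\rho$, the origin lies between $c$ and $z$, which forces $z=z_0$. Thus
$$X=-\Big(w+\frac{(1+w)\rho}{|z_0|}\Big)z_0\qquad\text{almost surely.}$$
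An arbitrarily weak negative prompt reduces the whole output distribution to one point outside the data.

**Example 3 (Erasure is never complete).** Let $S_+$ be a finite training set and let $S_-\subset S_+$ be the concept to erase. Near any $z\in S_-$ we have $\Phi(x)=|x-z|^2$. By Theorem 3, every forbidden training point is reproduced exactly with positive probability, however large $w$ is.

**Example 4 (Negative guidance weights).** Azangulov et al. (2025) note that their support theorem extends to classifier-free guidance weights $\gamma>-1/2$. Take class support $\{0\}$ with weight $1+\gamma$ and unconditional support $\{0,1\}$ with weight $-\gamma$. For $\gamma<-1/2$, the function $\Phi$ equals $(x+\gamma)^2$ plus a constant near $-\gamma$. This point is an output with positive probability, so the threshold cannot be lowered.

**Example 5 (Noise is necessary).** Let $\nu_+$ be uniform on $\{\pm1\}$, let $\nu_-$ be uniform on $\{\pm3/2\}$, and let $w=1$. Then $\Phi(x)=x^2-|x|-1/4$. The anchored points are $\pm1/2$, so these are the outputs for every $\eta>0$.

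For DDIM, $v=tx$ solves
$$2v'=v/t+g(v),\qquad g(v)=2\tanh v-\tfrac32\tanh\tfrac{3v}2 .$$
The function $g$ is odd and $g'(0)=-1/4$, so $g(\delta)\le-\delta/8$ for some $\delta>0$. The interval $[-\delta,\delta]$ is therefore invariant for $t\ge9$. Since $v\equiv0$ is a solution, an open interval of initial points leads into it. For all of these, DDIM converges to $0$, a strict local *maximum* of $\Phi$.

## 6. Conclusion

A noisy diffusion sampler driven by a signed combination of exact scores ends at a Lasso extrapolation of data points. This describes when support recovery holds and by how much it fails otherwise.

The results concern continuous time and sampling down to zero noise. They do not give the probabilities of the different outputs. They also leave undecided which anchored points occur among those that are not strict local minimisers. By Corollary 1, this last question does not arise for generic finite training sets.

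# Appendix

## A. Proof of Proposition 1 and of the corollaries

**Proof of Proposition 1.** Problem (L$_c$) has a solution $\lambda$ by weak compactness. Let $x$ be the associated point. The first variation of the objective in $\lambda_j$ is $w_j$ times
$$2\langle\bar c-x,z-\bar c\rangle+|z-\bar c|^2=|z-x|^2-|x-\bar c|^2 .$$
Optimality forces $\lambda_j$ to be carried by the minimisers of this function on $S_j$, that is, by $\Pi_j(x)$. Hence $x$ satisfies (2).

Now let $x$ be any solution of (2), represented by probability measures $\lambda_j$ on $\Pi_j(x)$. The quadratic
$$q(y)=\sum_{i\in I_+}\alpha_i|y-c_i|^2-\sum_{j\in I_-}w_j\int|y-z|^2\,d\lambda_j$$
satisfies $q\le\varphi_c$ and $q(x)=\varphi_c(x)$. Its Hessian is $2I$, and $\nabla q(x)=0$ by (2). Thus $\varphi_c(y)\ge\varphi_c(x)+|y-x|^2$, which also proves uniqueness. ∎

**Proof of Corollary 1.** The point $T(c)$ is a continuous function of $c$ and does not depend on the other atoms of the positively weighted supports. By Fubini's theorem, for almost every placement, no other atom of $S_i$ is at distance exactly $|T(c)-c_i|$ from $T(c)$, for any $c$ and $i$.

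At an anchored point $T(c)$, each $c_i$ is then the unique nearest point. So $\Phi=\varphi_c$ in a neighbourhood, and $T(c)$ is a strict local minimiser. There are finitely many anchors, and Theorems 1 to 3 give the claim. ∎

**Proof of Corollary 2.** Theorem 2 gives $X=T(c)$ with $d_+(X)=|X-c|=w|c-\bar z|$, where $\bar z\in\operatorname{conv}S_-$ is the mean of a solution of (L$_c$). This proves the first inequality.

By Jensen's inequality, the optimal value of (L$_c$) is at least $(w^2+w)|c-\bar z|^2$. A point mass shows that it is at most $(w^2+w)d_-(c)^2$. This proves the second inequality. The third is a rearrangement of $\varphi_c(c)\ge\varphi_c(X)+|X-c|^2$.

If $S_-$ is convex and $z$ is the projection of $c$ on it, then $c+w(c-z)$ also projects to $z$. It therefore solves (2), and the equalities follow. ∎

## B. Proof of Theorems 1 and 3

### B.1 Preliminary estimates

**Lemma 1.** *As $t\to\infty$, uniformly for $x$ in a bounded set,*
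$$\log Z_i(t,x)=-\tfrac t2d_i(x)^2+o(t),\qquad\int|z-x|^2\,d\pi_i^{t,x}=d_i(x)^2+o(1).$$
*Consequently $U=-t\Phi/2+o(t)$ and $\partial_tU=-\Phi/2+o(1)$. Under Assumption 2, the errors $o(t)$ and $o(1)$ improve to $O(\log t)$ and $O(t^{-1}\log t)$.*

*Proof.* By compactness, $M(\rho)=\inf_{z\in S_i}\nu_i(B(z,\rho))$ is positive for every $\rho\in(0,1]$. Integrating over a ball around a nearest point gives
$$-\tfrac t2d_i^2-Ct\rho+\log M(\rho)\le\log Z_i\le-\tfrac t2d_i^2 .$$
Let $\rho$ be arbitrarily small, or take $\rho=1/t$ under Assumption 2. Next, nonnegativity of $\mathrm{KL}(\pi_i^{t,x}\|\nu_i)$ gives
$$d_i^2\le\int|z-x|^2\,d\pi_i^{t,x}\le-\tfrac2t\log Z_i .$$
Finally, $\partial_t\log Z_i=-\frac12\int|z-x|^2\,d\pi_i^{t,x}$. ∎

Set $R=1+\sum_i|\alpha_i|\max_{z\in S_i}|z|$. The combined denoiser $D_t=b(t,x_t)+x_t$ satisfies $|D_t|\le R-1$, and
$$x_t=(t_0/t)^ax_{t_0}+t^{-a}\int_{t_0}^tau^{a-1}D_u\,du+\eta\,t^{-a}\int_{t_0}^tu^{a-1}\,dB_u .$$
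The martingale $\int dB_u/u$ converges, so the last term tends to zero by Kronecker's lemma. Hence
$$|x_t|\le R\quad\text{for all large }t,\text{ almost surely.} \tag{3}$$

### B.2 The descent inequality

Let $(\mathcal F_t)$ be the natural filtration and let $W_k=[k^2,(k+1)^2]$. Put
$$y_k=x_{k^2},\qquad\Delta_k=y_{k+1}-y_k,\qquad J_k=\int_{W_k}a\,b(t,x_t)\,\frac{dt}t .$$

**Lemma 2.** *Let Assumption 2 hold. For all large $k$ there is an event $G_k$, with $\mathbb P(G_k^c\mid\mathcal F_{k^2-1})\le Ck^{-2}$, on which $|y_k|\le R$ implies*
$$\sup_{t\in W_k}|x_t-y_k|\le\frac Ck,\qquad|\Delta_k-J_k|^2\le\frac{C\log k}{k^3}, \tag{4}$$
$$\Phi(y_{k+1})\le\Phi(y_k)-\kappa k|\Delta_k|^2+\frac{C\log k}{k^2}. \tag{5}$$
*If $\eta=0$, there is no exceptional event.*

*Proof.* In the clock $s=-1/t$, equation (1) becomes
$$dx=a\nabla U\,ds+\eta\,d\widehat B_s$$
for a Brownian motion $\widehat B$. The window $W_k$ has length $\vartheta_k\asymp k^{-3}$ in this clock.

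*Step 1: oscillation.* Outside an event of conditional probability $Ck^{-2}$, the increments of $\widehat B$ on the window are at most $C\sqrt{\vartheta_k\log k}$. We also have $|b|\le R+|x|$ and $\int_{W_k}dt/t\le2/k$. Gronwall's lemma gives (4).

*Step 2: reduction.* Let $\mathcal A_k$ be the set of continuous paths on the window that satisfy $|y_k|\le R$ and the first bound in (4). Define the path functional
$$Q_k=U((k+1)^2,y_{k+1})-U(k^2,y_k)-\int_{W_k}\partial_tU(t,x_t)\,dt .$$
On $\mathcal A_k$, Lemma 1 gives
$$Q_k=\frac{k^2}2\big(\Phi(y_k)-\Phi(y_{k+1})\big)+\frac12\int_{W_k}\big(\Phi(x_t)-\Phi(y_{k+1})\big)\,dt+O(\log k).$$
The integral is $O(1)$ because $\Phi$ is locally Lipschitz. It therefore suffices to prove
$$Q_k\ge\kappa k^3|\Delta_k|^2-C\log k . \tag{6}$$
If $\eta=0$, then $Q_k=a^{-1}\int|dx/ds|^2\,ds\ge|\Delta_k|^2/(a\vartheta_k)$, and we are done. From now on, $\eta>0$.

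*Step 3: time reversal.* Consider three σ-finite measures on paths over the window:

- $\mathbf W$ is the law of $\eta\widehat B$ started from Lebesgue measure. It is invariant under time reversal.
- $\mathbf P$ is the law of the sampler started from Lebesgue measure.
- $\widetilde{\mathbf P}$ is obtained by starting from Lebesgue measure, running the same equation with the time dependence of $U$ reversed, and reading the resulting path backwards.

The drifts have linear growth, so Girsanov's theorem applies. Together with Itô's formula, it gives
$$\frac{d\mathbf P}{d\mathbf W}=e^{aQ_k/\eta^2-L},\qquad\frac{d\widetilde{\mathbf P}}{d\mathbf W}=e^{-aQ_k/\eta^2-L},$$
where
$$L=\int\Big(\frac a2\operatorname{tr}\nabla^2U+\frac{a^2}{2\eta^2}|\nabla U|^2\Big)ds .$$
Hence $d\mathbf P=e^{2aQ_k/\eta^2}d\widetilde{\mathbf P}$.

The reversed run starts at $y_{k+1}$, has displacement $-\Delta_k$, and has drift integral $J_k$. Under $\widetilde{\mathbf P}$ and given $y_{k+1}$, the vector $\Delta_k+J_k$ therefore has law $\mathcal N(0,\eta^2\vartheta_kI)$. Let $A=2d+4$ and
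$$\mathcal B_k=\mathcal A_k\cap\Big\{\frac{2aQ_k}{\eta^2}<\frac{|\Delta_k+J_k|^2}{4\eta^2\vartheta_k}-A\log k\Big\}.$$
For large $k$ we have $|y_{k+1}|\le R+1$ on $\mathcal A_k$. It follows that
$$\mathbf P(\mathcal B_k)\le k^{-A}\int_{\{|y_{k+1}|\le R+1\}}\exp\Big(\frac{|\Delta_k+J_k|^2}{4\eta^2\vartheta_k}\Big)d\widetilde{\mathbf P}=k^{-A}\,2^{d/2}\operatorname{vol}B(0,R+1).$$

*Step 4: the true initial law.* Let $\chi(y)\in[0,1]$ be the probability of $\mathcal B_k$ given $y_k=y$. Step 3 shows that $\int\chi\le Ck^{-A}$.

On $[k^2-1,k^2]$, compare (1) with the linear equation $dx=-ax\,dt/t+\eta\,dB_t/t$. Since $D_t$ is bounded, the Girsanov density has second moment at most $e^{a^2R^2/\eta^2}$. The linear equation has a Gaussian transition density bounded by $Ck^{2d}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\chi(y_k)\mid\mathcal F_{k^2-1}]\le C\Big(k^{2d}\int\chi^2\Big)^{1/2}\le Ck^{d-A/2}=Ck^{-2}.$$

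Let $G_k$ be the event of Step 1 with $\mathcal B_k$ removed. On $G_k\cap\{|y_k|\le R\}$, the inequality
$$|\Delta_k+J_k|^2\ge2|\Delta_k|^2-|\Delta_k-J_k|^2$$
and (4) give (6). ∎

### B.3 A gradient inequality

We use the following facts about globally subanalytic sets and maps, called *definable* below (Bierstone and Milman, 1988; van den Dries and Miller, 1996).

1. Compact subanalytic sets are definable, and first-order constructions preserve definability. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
2. A definable family of nonempty sets has a definable selection.
3. A bounded definable function of one variable is, on some interval $(0,\rho)$, a convergent power series in $s^{1/q}$ for an integer $q\ge1$.
4. If $\Gamma\ge0$ is continuous and definable on a compact definable set, and has a zero, then $\operatorname{dist}(\cdot,\Gamma^{-1}(0))\le C\,\Gamma^\beta$ for some $\beta>0$.

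Under Assumption 1, the graph of $\mathcal D$ over the ball $|x|\le R$ is compact and definable.

**Lemma 3.** *Let Assumption 1 hold and let $\ell\in\mathbb R$. There are $\theta\in[1/2,1)$ and $C,\rho>0$ such that*
$$|\Phi(x)-\ell|^\theta\le C|u|$$
*whenever $|x|\le R$, $u\in\mathcal D(x)$ and $|\Phi(x)-\ell|\le\rho$.*

*Proof.* We treat levels $\ell+s$ with $s>0$; lower levels are handled in the same way. By Fact 1, either all sufficiently small such levels are attained in the ball or none is. In the first case, select a definable pair $(x(s),u(s))$ that minimises $|u|$ subject to $|x|\le R$, $\Phi(x)=\ell+s$ and $u\in\mathcal D(x)$.

By Fact 3, $x(s)$ and each $d_i(x(s))^2$ are differentiable for small $s$, and $|x'(s)|\le Cs^{-\theta}$ for some $\theta\in[1/2,1)$. If $z\in\Pi_i(x(s_0))$, the function $|x(s)-z|^2-d_i(x(s))^2$ has a minimum at $s_0$. Hence
$$\frac d{ds}d_i(x(s))^2=2\langle x(s)-z,x'(s)\rangle$$
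for every $z\in\Pi_i(x(s))$, and so for every $z$ in its convex hull. Summing with the weights $\alpha_i$ gives
$$1=2\langle u(s),x'(s)\rangle\le C|u(s)|\,s^{-\theta}.\qquad∎$$

### B.4 Proof of Theorem 1

By (3), Lemma 2 and the Borel–Cantelli lemma, almost surely $|y_k|\le R$ and (4), (5) hold for all large $k$. Fix such a trajectory; constants may now depend on it. The errors in (5) are summable, so $\Phi(y_k)$ converges to some $\ell$.

*Step 1: the increments approximate elements of $\mathcal D$.* Let $\bar\pi_i$ be the average of $\pi_i^{t,x_t}$ over $W_k$ with respect to the normalised measure $dt/t$. By Lemma 1 and (4),
$$0\le\int|z-y_k|^2\,d\bar\pi_i-d_i(y_k)^2\le\frac Ck . \tag{7}$$
The definition of $J_k$ and (4) also give
$$\Big|y_k-\sum_i\alpha_im(\bar\pi_i)\Big|\le C\big(k|\Delta_k|+k^{-1/4}\big). \tag{8}$$

Let $M_i=\operatorname{conv}\{(z,|z|^2):z\in S_i\}$. On the compact definable set $\bar B(0,R)\times\prod_iM_i$, consider
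$$\Gamma\big(x,(m_i,q_i)_i\big)=\sum_i\big(q_i-2\langle m_i,x\rangle+|x|^2-d_i(x)^2\big).$$
This function is continuous and nonnegative. At its zeros, $m_i\in\operatorname{conv}\Pi_i(x)$ for all $i$.

Apply Fact 4 at the point formed by $y_k$ and the moments of the $\bar\pi_i$. By (7) and (8), there is $\beta\in(0,1/4]$ such that, for all large $k$, some $x'_k$ in the ball and some $u_k\in\mathcal D(x'_k)$ satisfy
$$|x'_k-y_k|\le Ck^{-\beta},\qquad|u_k|\le C\big(k|\Delta_k|+k^{-\beta}\big). \tag{9}$$

*Step 2: finite length.* Put
$$g_k=k|\Delta_k|+k^{-\beta/2},\qquad e_k=\Phi(y_k)-\ell+k^{-\beta}.$$
The decrement of $k^{-\beta}$ dominates the error in (5). Hence $e_k-e_{k+1}\ge\kappa g_k^2/k$ for large $k$. In particular, $e_k$ decreases to zero and is positive.

Lemma 3 at $(x'_k,u_k)$, together with (9) and $\theta\ge1/2$, gives $e_k^\theta\le Cg_k$. By concavity,
$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\,e_k^{-\theta}(e_k-e_{k+1})\ge\kappa\,\frac{g_k}k\ge\kappa|\Delta_k| .$$
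Thus $\sum_k|\Delta_k|<\infty$, and by (4), $x_t$ converges to a point $X$.

Since $\sum_kg_k/k<\infty$, a subsequence of $(g_k)$ tends to zero. Then (9) and the closedness of the graph of $\mathcal D$ give $0\in\mathcal D(X)$. ∎

### B.5 Proof of Theorem 3

The point $x^*$ is critical, so $|x^*|\le R-1$. Let $\ell=\Phi(x^*)$. By strict minimality and Lemma 3, there is $\rho\in(0,1/2)$ such that $x^*$ is both the unique minimiser of $\Phi$ and the only critical point in $\bar B(x^*,2\rho)$. Set
$$\delta=\min\{\Phi(x)-\ell:\rho\le|x-x^*|\le2\rho\}>0 .$$
Choose $\rho'<\rho$ such that $\Phi<\ell+\delta/2$ on $B(x^*,\rho')$. Take $K$ so large that the errors in (5) for $k\ge K$ sum to less than $\delta/2$, and the bound $C/k$ in (4) is less than $\rho$.

By the Girsanov comparison in Step 4 of Lemma 2, the event $|x_{K^2-1}-x^*|<\rho'/2$ has positive probability. Condition on it. During the next unit of time, the process moves by $O(K^{-2})$ in probability. So, for large $K$, Lemma 2 shows that with conditional probability at least $1/2$ we have $|y_K-x^*|<\rho'$ and every $G_k$ with $k\ge K$ occurs.

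On this event, $|y_k-x^*|<\rho$ for all $k\ge K$. Indeed, by (4), the first point outside this ball would lie in the annulus defining $\delta$, while (5) would keep its energy below $\ell+\delta$. The limit $X$ is then a critical point in $\bar B(x^*,\rho)$, so $X=x^*$. ∎

## C. Proof of Theorem 2

### C.1 A Feller description of the posteriors

Let $\omega_t=(x_t,(\pi_i^{t,x_t})_i,1/t)$. It takes values in the locally compact space
$$\Omega=\mathbb R^d\times\prod_i\mathcal P(S_i)\times[0,1/t_0],$$
where the spaces $\mathcal P(S_i)$ of probability measures carry the weak topology.

Suppose that $\omega_t=(x,(\pi_i)_i,\varepsilon)$, and define the residual $r_u=(t+u)(x_{t+u}-x)$. The state at time $t+u$ has components
$$x+\frac{\varepsilon r_u}{1+\varepsilon u},\qquad\pi_{i,u}(dz)\propto e^{\langle r_u,z\rangle-u|z-x|^2/2}\,\pi_i(dz),\qquad\frac\varepsilon{1+\varepsilon u}, \tag{10}$$
and the residual solves
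$$dr_u=\Big[a\Big(\sum_i\alpha_im(\pi_{i,u})-x\Big)+\frac{(1-a)\,\varepsilon r_u}{1+\varepsilon u}\Big]du+\eta\,dB_u,\qquad r_0=0. \tag{11}$$

These equations make sense for every initial state in $\Omega$, including those with $\varepsilon=0$. They define transition operators $P_\tau$. The drift in (11) is continuous in the initial state and uniformly Lipschitz in $r$, and the noise is additive. Hence $P_\tau$ preserves bounded continuous functions.

For a state $\omega=(x,(\pi_i)_i,\varepsilon)$, define the continuous function
$$H(\omega)=a\Big|\sum_i\alpha_im(\pi_i)-x\Big|^2+\frac{\eta^2}2\sum_i\alpha_iV(\pi_i).$$
For $X\in\mathbb R^d$, let $\Omega_X=\{X\}\times\prod_i\mathcal P(\Pi_i(X))\times\{0\}$.

**Lemma 4.** *Almost surely on the event that $x_t$ converges to a point $X$, there is a probability measure $\mu$ on $\Omega_X$ that is invariant under every $P_\tau$ and satisfies $\int H\,d\mu=0$.*

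*Proof.* Fix $\psi\in C_c(\Omega)$ and $\tau>0$. Integrate $\psi(\omega_{t+\tau})-P_\tau\psi(\omega_t)$ over consecutive intervals of length $\tau$. The even-numbered integrals are bounded martingale differences, and so are the odd-numbered ones. Therefore
$$\frac1t\int_{t_0}^t(\psi-P_\tau\psi)(\omega_u)\,du\to0$$
almost surely. This holds simultaneously for all rational $\tau$ and a countable dense set of $\psi$.

If $x_t\to X$, the states stay in a compact set. Let $\mu$ be a weak limit point of their occupation measures. It is invariant for rational $\tau$, and hence for all $\tau$ by continuity of paths. By Lemma 1, it is carried by $\Omega_X$.

Finally, Itô's formula gives
$$dU(t,x_t)=\Big[\partial_tU+H(\omega_t)-\frac{\eta^2d}{2t}\Big]dt+\eta\langle b(t,x_t),dB_t\rangle .$$
By Lemma 1, both $U(t,x_t)/t$ and $\partial_tU(t,x_t)$ tend to $-\Phi(X)/2$. The martingale term is $o(t)$, because its quadratic variation is $O(t)$. So the time average of $H(\omega_t)$ tends to zero. ∎

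### C.2 Recurrence bounds the residual potential

From now on, $X$ and $\mu$ are fixed. For $\omega\in\Omega_X$, the function $|z-X|^2$ is constant on the support of each $\pi_i$. Equations (10) and (11) reduce to
$$\pi_{i,u}\propto e^{\langle r_u,z\rangle}\pi_i,\qquad dr_u=a\nabla f_\omega(r_u)\,du+\eta\,dB_u ,$$
where
$$f_\omega(r)=\sum_i\alpha_i\log\int e^{\langle r,z\rangle}\,d\pi_i-\langle X,r\rangle .$$
Exponential tilts compose additively, so this defines a Markov process on $\Omega_X$. We denote it by $(\bar\omega_u)$ and start it from $\mu$, which makes it stationary.

**Lemma 5.** *For $\mu$-almost every $\omega$, the function $f_\omega$ is bounded above on $\mathbb R^d$.*

*Proof.* Let $E_i$ be the span of the differences of points in $\operatorname{supp}\pi_i$, and let $E=\sum_iE_i$. Write $r=r^E+r^\perp$ for the orthogonal decomposition along $E$. Each logarithm in $f_\omega$ is linear along $E^\perp$, so
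$$f_\omega(r)=f_\omega(r^E)+\langle\zeta,r^\perp\rangle$$
for a vector $\zeta\in E^\perp$ depending on $\omega$. Consequently $r^E_u$ is an autonomous diffusion on $E$, and $r_u^\perp=a\zeta u+\eta B_u^\perp$.

*Step 1: recurrence.* Almost surely, $(\bar\omega_u)$ spends a positive limiting fraction of its time in every neighbourhood of its starting point. To see this, take an open set $O$ from a countable base, and let $F_O$ be the limiting fraction given by Birkhoff's theorem. The event $\{F_O=0\}$ is invariant, so
$$\mathbb P(\bar\omega_0\in O,\ F_O=0)=\mathbb E\big[F_O\mathbf 1_{\{F_O=0\}}\big]=0 .$$

The mean of the tilt of $\pi_i$ by $r$ depends only on the projection of $r$ on $E_i$. The log-Laplace transform of $\pi_i$ is strictly convex on $E_i$. By monotonicity along rays and compactness of the unit sphere, the tilted mean is at distance at least some $\delta>0$ from $m(\pi_i)$ whenever that projection has norm at least one.

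Thus, whenever $\bar\omega_u$ is close enough to $\bar\omega_0$, the projections of $r_u$ on all the $E_i$ have norm less than one. This confines $r_u^E$ to a bounded set $\mathcal K\subset E$, which depends only on $\bar\omega_0$. So $r^E$ spends a positive lower asymptotic fraction of its time in $\mathcal K$.

*Step 2: $\zeta=0$.* By Itô's formula,
$$f_\omega(r_\tau)=\int_0^\tau H(\bar\omega_u)\,du+\eta\int_0^\tau\langle\nabla f_\omega(r_u),dB_u\rangle .$$
The gradient is bounded, so $f_\omega(r_\tau)/\tau$ converges almost surely to the Birkhoff limit $\bar H$ of $H$. Along the return times of $r^E$ to $\mathcal K$, the same ratio tends to $a|\zeta|^2$. Hence $\bar H=a|\zeta|^2\ge0$. Since $\mathbb E\bar H=\int H\,d\mu=0$, we get $\zeta=0$ almost surely.

*Step 3: the reversible measure is finite.* Fix $\omega$ such that $\zeta=0$ and the conclusion of Step 1 holds almost surely from $\omega$. If $E=\{0\}$, then $f_\omega\equiv0$ and we are done.

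Otherwise, the semigroup $(P^E_u)$ of $r^E$ is conservative, has positive transition densities, and is symmetric with respect to
$$\mathfrak m(dr)=e^{2af_\omega(r)/\eta^2}\,dr\qquad\text{on }E .$$
Suppose that $\mathfrak m(E)=\infty$. By the mean ergodic theorem, $\tau^{-1}\int_0^\tau P^E_u\mathbf 1_{\mathcal K}\,du$ converges in $L^2(\mathfrak m)$ to an invariant function $h$. Invariance and symmetry give
$$\iint\big(h(r)-h(r')\big)^2\,P_1^E(r,dr')\,\mathfrak m(dr)=0 .$$
So $h$ is constant, and it must be zero because $\mathfrak m$ is infinite.

The averages are bounded by one, and the law of $r_1^E$ is absolutely continuous with respect to $\mathfrak m$. The expected fraction of time spent in $\mathcal K$ therefore tends to zero. By Fatou's lemma, this contradicts Step 1.

Hence $e^{2af_\omega/\eta^2}$ is integrable on $E$. As $f_\omega$ is Lipschitz, it is bounded above on $E$. Since $\zeta=0$, it is bounded above on $\mathbb R^d$. ∎

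### C.3 Conclusion of the proof

Choose $\omega$ as in Lemma 5, and let $h_i$ be the support function of $\operatorname{supp}\pi_i$. For every $e\in\mathbb R^d$,
$$0\ge\lim_{\rho\to\infty}\frac{f_\omega(\rho e)}\rho=\sum_{i\in I_+}\alpha_ih_i(e)-\sum_{j\in I_-}w_jh_j(e)-\langle X,e\rangle .$$
For each $i\in I_+$, pick any $c_i\in\operatorname{supp}\pi_i\subset\Pi_i(X)$. Then
$$\Big\langle\sum_{i\in I_+}\alpha_ic_i-X,\ e\Big\rangle\le\sum_{j\in I_-}w_jh_j(e)\qquad\text{for all }e .$$
The right side is the support function of the compact convex set $\sum_{j\in I_-}w_j\operatorname{conv}\operatorname{supp}\pi_j$. Since $\operatorname{supp}\pi_j\subset\Pi_j(X)$, it follows that
$$\sum_{i\in I_+}\alpha_ic_i-X\in\sum_{j\in I_-}w_j\operatorname{conv}\Pi_j(X).$$
This is (2). By Proposition 1, $X=T(c)$, so $X$ is anchored. ∎
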